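# When Does Algorithmic Alignment Imply Generalization?

Claude

*Autonomous unpublished manuscript*

## Abstract

A network aligns with an algorithm when it can run the algorithm using modules that are each easy to learn. The main theorem of Xu et al. (2020) asserts that such a network generalizes if its modules are Lipschitz and are trained one after another by a stable learner. We give a short proof of a corrected form of this theorem: with probability $1-O(\delta)$, the test error is $O(\epsilon+\eta)$, where $\eta$ is the largest error that a module passes on during training. The proof consists of a union bound and one deterministic recursion. It gives the original conclusion, with the original sample size, when the modules fit their training labels. It also gives that conclusion with no assumption on fit when inaccurate training outputs are replaced by their labels. Some correction is necessary: read literally, the original statement fails for a network with two ReLU units.

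## 1 Introduction

Networks for reasoning tasks are often designed to resemble an algorithm that solves the task. Xu et al. (2020) made this principle precise under the name *algorithmic alignment*. Their Theorem 3.6 considers $n$ modules, each learnable from $M/n$ samples to accuracy $\epsilon$ with failure probability $\delta$. Assuming stability, sequential training and Lipschitz continuity, it concludes that the network is learnable from $M$ samples to accuracy $O(\epsilon)$ with failure probability $O(\delta)$. The framework is surveyed by Jegelka (2022), and Li et al. (2023) apply the theorem to domain generalization.

The only proof we know is the original one (Xu et al., 2020, Appendix D). It is an induction that must control test inputs and training inputs together, with a stability estimate and a union bound inside every step. *How much of this argument is needed?*

We observe that the training inputs need no induction. A module's training input is assembled from the outputs of earlier modules, and the correct input is assembled in the same way from their labels. The difference is therefore controlled by the training error. Stability turns this into a uniform bound for each module before the test input is considered. What remains is a deterministic recursion along one forward pass (Theorem 3.3).

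We do not prove the statement exactly as printed, because it is false for the training procedure it prescribes (Proposition 4.1). The original proof applies a guarantee for one fresh input to all training inputs at once. Our proof covers everything that argument yields if this step is granted. Moreover, a small change in training gives the full conclusion from the same samples and learners (Corollary 3.4). This establishes the theorem when its conclusion is read as the existence of a successful training procedure, which is how Li et al. (2023) phrase it.

The ingredients have earlier sources. Comparing each module with a copy trained on correct inputs is the idea of Xu et al. (2020), and we use their stability and Lipschitz estimates. Passing on labels during training is *teacher forcing* (Williams & Zipser, 1989). The closest argument to ours is Lemma 1 of Wies et al. (2023), which analyzes teacher forcing for binary outputs by a union bound along the correct computation. The recursion for errors in a composition of Lipschitz maps is standard; see, e.g., Neyshabur et al. (2018). Our contributions are the use of training error to remove the training data from the induction, and the counterexample showing that this term is necessary.

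In summary, alignment together with small training error implies generalization, by an argument of a few lines. Alignment alone can lose a factor of $M$ in the failure probability. All proofs are in the appendices, and none relies on a result from the works above.

## 2 Preliminaries

An input is a *universe* $S$, a set of fewer than $N$ objects drawn from a distribution $\mathcal D$. The task is to predict an answer $g(S)$.

**Modules and calls.** A network $\mathcal N$ has modules $\mathcal N_1,\dots,\mathcal N_n$. On each universe, each module is evaluated at least once and at most $r$ times. We refer to one evaluation as a *call*. The input of a call is assembled from $S$ and the outputs of earlier modules by fixed wiring, such as sums and concatenations. The last module is called once and returns the answer.

**Correct values.** Functions $f_1,\dots,f_n$ *generate* $g$ if the network computes $g$ when they are used as its modules. In that computation, a call $c$ of module $j$ has a *correct input* $z_c$ and a *label* $y_c=f_j(z_c)$.

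**Wiring.** Let $B$ be a Lipschitz constant of the wiring, in the following sense.

> **(W)** If every module output that a call reads is within $u$ of its label, then the input of the call is within $Bu$ of the correct input.

This makes explicit the bounded aggregation used by Xu et al. In their graph neural networks, a module is called on pairs of objects, and its input consists of at most two sums of fewer than $N$ outputs. Thus one may take $r=N^2$ and $B=2N$. The same values serve for Deep Sets. Constants in $O(\cdot)$ may depend on $n$, $r$, $B$ and the constants $L_0,L_1$ below, but not on $M$, $\epsilon$ or $\delta$.

## 3 Theoretical Framework: Alignment and Training Error

### 3.1 Formalization of the Learning Problem

We first recall two definitions of Xu et al.

**Definition 3.1 (Learnability).** A function $f$ is *$(M,\epsilon,\delta)$-learnable* with a learner $\mathcal A$ if the function $h$ that $\mathcal A$ returns from $M$ i.i.d. labeled examples satisfies
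$$\mathbb P\big[\|h(x)-f(x)\|\le\epsilon\big]\ge1-\delta$$
at a fresh input $x$. The least such $M$ is denoted by $\mathcal C_{\mathcal A}(f,\epsilon,\delta)$.

The probability may be taken with the sample fixed, or over the sample as well. Section 3 holds under either convention, used consistently. The seed of a randomized learner counts as part of the sample. The input distribution $\mathcal D_j$ of module $j$ is the law of $z_c$, where $c$ is a uniformly random call of that module on $S\sim\mathcal D$.

**Definition 3.2 (Algorithmic alignment).** The network *$(M,\epsilon,\delta)$-aligns* with $g$, via functions $f_j$ and learners $\mathcal A_j$, if the $f_j$ generate $g$ and $n\cdot\max_j\mathcal C_{\mathcal A_j}(f_j,\epsilon,\delta)\le M$.

Draw training universes $S_1,\dots,S_M$ independently from $\mathcal D$. Form the list $T_j$ of *training calls* of module $j$ by taking one random call from each of $\mathcal C_{\mathcal A_j}(f_j,\epsilon,\delta)$ universes. Different modules may share universes. Alignment says that the *reference modules*
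$$\tilde f_j=\mathcal A_j\big(\{(z_c,y_c)\}_{c\in T_j}\big)$$
satisfy
$$\mathbb P_{z\sim\mathcal D_j}\big[\|\tilde f_j(z)-f_j(z)\|>\epsilon\big]\le\delta. \tag{3.1}$$
We use the sample complexities only through (3.1). Any other choice of $T_j$ for which (3.1) holds is therefore allowed, including the list of all calls of module $j$ on all $M$ universes.

### 3.2 Alignment and Small Training Error Imply Generalization

Sequential training does not produce the reference modules, since later modules receive imperfect inputs. Define the *training error* $\eta$ as the largest distance between a module output and its label, among the outputs that are read to form training inputs. Set $\eta=0$ if there are none. When every call on the training universes is a training call, $\eta$ is at most the largest residual of a module on its own training set.

Assumptions (a)–(c) below are those of Xu et al.

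**Theorem 3.3 (Alignment bounds test error by training error).** *Suppose $\mathcal N$ $(M,\epsilon,\delta)$-aligns with $g$, and assume the following.*

**a) Algorithm stability.** *If each training input of $\mathcal A_j$ moves by at most $\Delta$, with labels and seed unchanged, then the returned function changes by at most $L_0\Delta$ at every point.*

**b) Sequential learning.** *The modules are trained in order, as $\hat f_j=\mathcal A_j(\{(\hat z_c,y_c)\}_{c\in T_j})$, where $\hat z_c$ is assembled from the outputs of $\hat f_1,\dots,\hat f_{j-1}$.*

**c) Lipschitzness.** *Each learned module $\hat f_j$ is $L_1$-Lipschitz.*

*Let $K=\sum_{k=0}^{n-1}(BL_1)^k$. Then the trained network $\hat g$ satisfies*
$$\mathbb P\Big[\|\hat g(S)-g(S)\|\le K(\epsilon+BL_0\eta)\Big]\ge1-nr\delta.$$
*The bound also holds if outputs are overwritten during training before they are passed on. In that case $\eta$ refers to the values passed on, and (c) to the resulting modules.*

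Appendix A contains the proof. Stability is used outside the recursion, so $L_0$ enters the bound linearly at every depth.

The labels in (b) are obtained by running $f_1,\dots,f_n$ on the training universes. That run supplies the label of every intermediate output, so the trainer can measure $\eta$ and can also force it to be small.

**Corollary 3.4 (Learnability from $M$ samples).** *In the setting of Theorem 3.3, $g$ is $(M,O(\epsilon),O(\delta))$-learnable by $\mathcal N$ in each of the following cases.*

1. *Training follows (b) unchanged, and $\eta=O(\epsilon)$ with probability $1-O(\delta)$.*
2. *During training, any output farther than $\epsilon$ from its label is replaced by that label.*
3. *During training, every output is replaced by its label. In this case assumption (a) is unnecessary.*

Case 1 includes modules that are trained on all calls and interpolate their labels. Cases 2 and 3 assume nothing about fit. No labels are used at test time.

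## 4 What Alignment Alone Guarantees

We now consider procedure (b) with no overwriting and no hypothesis on $\eta$.

### 4.1 The Training Error Cannot Be Dropped

The original proof needs $\max_i\|z_i-\hat z_i\|=O(\epsilon)$ with probability $1-O(\delta)$, where the maximum runs over a module's training inputs. It takes this from the induction hypothesis for a single test input. However, an event of probability $\delta$ is likely to occur somewhere among $1/\delta$ examples, and assumption (a) allows one corrupted example to shift the learned function everywhere.

**Proposition 4.1 (A counterexample to the literal statement).** *There are a distribution, a target $g$, a network of two modules with one ReLU unit each, and a single learner for both modules, with the following properties.*

1. *Conditions (W), (a) and (c) hold with $B=r=L_0=L_1=1$.*
2. *For all $\epsilon>0$ and $\delta\in(0,1)$, each module has sample complexity $m_0=\lceil e^{-\epsilon}/\delta\rceil$. Hence the network $(2m_0,\epsilon,\delta)$-aligns with $g$.*
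3. *If each module is trained by (b) on $m\ge6$ universes, shared or disjoint, then, over the sample and the test input,*
$$\mathbb P\big[|\hat g(S)-g(S)|>1\big]>\tfrac14.$$

The example does not depend on $\epsilon$ or $\delta$. Letting both tend to zero rules out $(M,O(\epsilon),O(\delta))$-learning by (b), whether each module uses $M/2$ or all $M=2m_0$ samples. The learner is not gradient descent. It is admissible because the original theorem restricts the learner only through alignment, (a) and (c).

### 4.2 Guarantees for Unchanged Training

Two guarantees for the unchanged procedure can be stated without $\eta$. The first adds no assumption on the learners. It gives each module its own block of universes, which the factor $n$ in Definition 3.2 permits. The second asks for fit only on correct data.

**Proposition 4.2 (Sequential learning without overwriting).** *Assume $(M,\epsilon,\delta)$-alignment and (a)–(c). Take probabilities over the sample and the test input, and let $K'=\sum_{k=0}^{n-1}(B(L_0+L_1))^k$.*

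1. *If the modules are trained on disjoint blocks of universes, then $g$ is $(M,\,K'\epsilon,\,(M+1)nr\delta)$-learnable.*
2. *Suppose that, with probability at least $1-\beta$, we have $\|\tilde f_j(z_c)-y_c\|\le\epsilon$ for every $j$ and every call $c$ of module $j$ on the training universes. Then $g$ is $(M,\,K'\epsilon,\,nr\delta+\beta)$-learnable.*

By part 1, $(M,\epsilon,\delta/(M+1))$-alignment suffices for the original conclusion. The factor $M$ is optimal up to a constant: in Proposition 4.1 we have $M\delta\le4$, while the failure probability exceeds $1/4$.

## 5 Conclusion

Once training error is made explicit, the alignment theorem follows from a union bound and a Lipschitz estimate along one forward pass. The training error cannot be omitted, but the intermediate labels are enough to control it. As in the original work, these labels are essential to the analysis, and end-to-end training is not covered.

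## A Proof of Theorem 3.3

By (W), every training input is within $B\eta$ of the correct one. Hence (a) gives
$$\|\hat f_j(x)-\tilde f_j(x)\|\le BL_0\eta\qquad\text{for all } j \text{ and } x. \tag{A.1}$$

Say that $\tilde f_j$ *fails on* $S$ if $\|\tilde f_j(z_c)-y_c\|>\epsilon$ for some call $c$ of module $j$ on $S$. A uniformly random call detects a failure with probability at least $1/r$, so (3.1) gives
$$\mathbb P[\tilde f_j\text{ fails on }S]\le r\delta. \tag{A.2}$$
Thus, with probability at least $1-nr\delta$, no reference module fails on $S$.

Run the trained network on such an $S$, and put $\alpha=\epsilon+BL_0\eta$. If a call $c$ of module $j$ receives the input $\hat z_c$, then (c) and (A.1) give
$$\|\hat f_j(\hat z_c)-y_c\|\le L_1\|\hat z_c-z_c\|+\|\hat f_j(z_c)-y_c\|\le L_1\|\hat z_c-z_c\|+\alpha.$$
So, by (W), if all earlier outputs have error at most $u$, the outputs of module $j$ have error at most $BL_1u+\alpha$. By induction, the outputs of the first $j$ modules have error at most $\alpha\sum_{k<j}(BL_1)^k$. Taking $j=n$ gives $\|\hat g(S)-g(S)\|\le K\alpha$. ∎

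The proof never uses how the values passed on in training were produced, so it covers overwriting. It also allows $B\eta$ to be replaced by any bound on the errors of the training inputs, such as the $O(\epsilon)$ bound assumed in the original proof.

## B Proof of Corollary 3.4

In case 1, intersect the event of Theorem 3.3 with the event $\eta=O(\epsilon)$. In case 2, $\eta\le\epsilon$ by construction, so $g$ is $(M,K(1+BL_0)\epsilon,nr\delta)$-learnable. In case 3, all training inputs are correct and $\hat f_j=\tilde f_j$. Then (A.1), the only use of (a), holds automatically with $\eta=0$, and $g$ is $(M,K\epsilon,nr\delta)$-learnable. ∎

## C Proof of Proposition 4.1

A universe is a single number $x$, with $\mathbb P[x>s]=e^{-s}$ for $s\ge0$. The network composes two scalar modules, and $f_1$, $f_2$ and $g$ are all the identity. Given $m$ examples $(x_i,y_i)$, the learner sets $t=\ln m$ and returns
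$$h(x)=\min(x,t)+b,\qquad b=\max_i\,(y_i-x_i).$$

**Regularity.** The function $h(x)=t+b-\mathrm{ReLU}(t-x)$ has one ReLU unit and is $1$-Lipschitz. Moving each $x_i$ by at most $\Delta$ changes $b$ by at most $\Delta$ and leaves $t$ unchanged. This proves part 1.

**Alignment.** Both modules have exponentially distributed correct inputs. On any correct sample we have $b=0$, so the error exceeds $\epsilon$ exactly when $x>t+\epsilon$. This has probability $e^{-\epsilon}/m$, which is at most $\delta$ exactly when $m\ge m_0$. This proves part 2, under either convention for the probability.

**Sequential training.** The first module is $\hat f_1(x)=\min(x,t)$. The second is trained on the pairs $(\min(x_i,t),\,x_i)$, so its offset is $\max_i(x_i-t)_+=\eta$. Therefore
$$\hat g(x)=\min(x,t)+\eta,$$
and the test error equals $\eta$ whenever $x\le t$. We have
$$\mathbb P[\eta>1]=1-\Big(1-\frac1{em}\Big)^m\ge1-e^{-1/e}>0.3,\qquad \mathbb P[x\le t]=1-\frac1m\ge\frac56.$$
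The two events are independent, which proves part 3. The conclusion also fails under the fixed-sample convention: for more than 30% of samples, the error exceeds $1$ with test probability at least $5/6$. ∎

**A distribution-free variant.** Requiring the learner to succeed on every distribution does not repair the statement. Let $t$ instead be the second largest label, with $m\ge2$. Part 1 is unchanged. On correct data from any distribution, the learner errs only if $x>t$. By exchangeability, this has probability at most $2/(m+1)$ over the sample and $x$.

Now train both modules on the same $m$ exponential samples. Then $\eta$ is the gap between the two largest samples, which is a standard exponential variable by memorylessness. The network's error therefore exceeds $1$ with probability at least $1/e-2/(m+1)$.

## D Proof of Proposition 4.2

Let $U_j$ consist of the test universe and the training universes of the modules after $j$. Let $E$ be the event that, for every $j$, the module $\tilde f_j$ fails on no universe in $U_j$.

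In part 1, each of the at most $M+1$ universes in $U_j$ is independent of $\tilde f_j$. Hence (A.2) gives $\mathbb P[E]\ge1-(M+1)nr\delta$. In part 2, the hypothesis covers the training universes and (A.2) covers the test universe, so $\mathbb P[E]\ge1-\beta-nr\delta$.

Put $u_j=\epsilon\sum_{k<j}(B(L_0+L_1))^k$, a nondecreasing sequence with $u_0=0$. We show by induction that, on $E$, the outputs of module $j$ on $U_j$ have error at most $u_j$.

For each $i<j$, the set $U_i$ contains both $U_j$ and the training universes of module $j$. By the induction hypothesis and (W), every input of module $j$ on these universes has error at most $Bu_{j-1}$. For a call $c$ of module $j$ on $U_j$, assumptions (c) and (a) and the event $E$ now give
$$
\begin{aligned}
\|\hat f_j(\hat z_c)-y_c\|
&\le\|\hat f_j(\hat z_c)-\hat f_j(z_c)\|+\|\hat f_j(z_c)-\tilde f_j(z_c)\|+\|\tilde f_j(z_c)-y_c\|\\
&\le L_1Bu_{j-1}+L_0Bu_{j-1}+\epsilon=u_j.
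\end{aligned}
$$
The test universe lies in $U_n$, so the error of the answer is at most $u_n=K'\epsilon$. ∎
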